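\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\wt}{\operatorname{wt}}

\title{The approximability of maximum-spacing clustering with oblique decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laber showed that a greedy algorithm finds, in polynomial time, an axis-aligned decision tree whose $k$ leaves have maximum spacing. He also observed that the greedy rule is optimal for every family of cuts. We determine what can be computed efficiently when the cuts are arbitrary hyperplanes. For $n$ points in Euclidean space and $n-k=\omega(\log n)$, the best approximation ratio achievable in polynomial time is $\Theta((n-k)/(\log\log n)^{3/2})$, assuming the Exponential Time Hypothesis. We also find the threshold for every $\ell_p$ distance.
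\end{abstract}

\section{Introduction}

A clustering is easier to inspect when each group comes with a short rule that describes it. In the framework of \cite{DFMR}, the groups are the leaves of a decision tree whose nodes test one feature each. A natural relaxation, also studied in practice \cite{GC}, lets each node test a linear combination of the features. Such trees are called \emph{oblique}.

Laber \cite{Laber} examined four cost functions for axis-aligned trees. Three of them, $k$-means, $k$-medians and $k$-centers, turned out to be hard to approximate. The fourth, the spacing, is optimized in polynomial time by a greedy algorithm, {\tt MaxSpacing}. His paper closes with the remark that the greedy rule remains optimal whatever cuts are allowed.

This remark yields a polynomial time algorithm whenever the best single cut can be found efficiently, as happens for oblique cuts in fixed dimension. Here we ask how much survives for oblique cuts in arbitrary dimension. We show that almost nothing does, and we find the achievable approximation ratio up to a constant factor.

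\subsection{Problem definition}

The input is a set $\X\subset\mathbb{Q}^d$ of $n$ points and an integer $k$ with $2\le k<n$. A \emph{cut} is given by an affine function $f$, and its two sides are $\{f\le0\}$ and $\{f>0\}$. It \emph{splits} a set that meets both sides. An oblique decision tree has a cut at each internal node, and we require every leaf to receive a point of $\X$.

The \emph{spacing} of a tree is the smallest distance $\|x-y\|$ between points $x,y\in\X$ that reach different leaves. The \emph{oblique maximum-spacing problem} asks for a tree with $k$ leaves whose spacing is as large as possible. We denote the optimal value by $OPT$. An algorithm has ratio $\rho$ if its trees have spacing at least $OPT/\rho$.

Unless we say otherwise, the norm is $\ell_p$ for a fixed $p\in[1,\infty]$. Our bounds involve the exponent
\begin{equation}\label{eq:beta}
\beta=\begin{cases}2-1/p&\text{if }1\le p\le2,\\ 3/2&\text{if }2<p<\infty,\\ 1&\text{if }p=\infty.\end{cases}
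\end{equation}
We write $\log$ for the logarithm in base 2.

\subsection{Our contributions}

In Section \ref{sec:hard} we prove that, under the Exponential Time Hypothesis (ETH), no polynomial time algorithm has ratio
\[
c\,\frac{n-k}{(\log\log n)^{\beta}},
\]
where $c>0$ is an absolute constant. This holds for $k=2$ and, more generally, for every efficiently computable $k=k(n)$ with $n-k=\omega(\log n)$. The hard instances have polylogarithmic dimension. For fixed $k$, we also prove that ratio $c(n-k)/(\log n)^\beta$ is NP-hard.

In Section \ref{sec:alg} we show that both bounds are tight. For every $2\le M\le n$ we give a deterministic algorithm with ratio $O(1+(n-k)/(\log M)^\beta)$, whose running time is $2^M$ times a polynomial. The choice $M=\lceil\log n\rceil$ matches the first bound. Larger values of $M$ show that NP-hardness cannot be pushed beyond the order of the second bound unless ETH fails. Thus, under ETH, the ratios between the two orders are neither achievable in polynomial time nor NP-hard.

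The algorithm works for every norm with exponent $\beta=1$. The condition $n-k=\omega(\log n)$ cannot be dropped: given the order of the pairwise distances, an optimal tree can be found in polynomial time when $n-k=O(\log n)$.

\subsection{Related work}

For axis-aligned trees, NP-hardness of $k$-means and $k$-medians was proved in \cite{BFG}. The constant-factor hardness of \cite{Laber} for these two cost functions was raised to $(1/2-o(1))\ln k$ by Gupta, Pittu, Svensson and Yuan \cite{GPSY}. Neither \cite{BFG} nor \cite{GPSY} concerns the spacing.

Laber and Murtinho \cite{LM} proved that the price of explainability for Euclidean spacing is $\Theta(n-k)$. Hence the axis-aligned tree built by {\tt MaxSpacing} has ratio $O(n-k)$ for our problem. We know of no better earlier ratio, and of no earlier hardness result. By our lower bound, an efficient algorithm can improve this guarantee by a factor of only $O((\log\log n)^{3/2})$.

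Two hardness results for finding a single hyperplane are close to ours. Karnin et al.\ \cite{KLLSW} ruled out a PTAS for the hyperplane through the origin that is furthest from a point set. Their objective is the distance from the points to the hyperplane, which can be tiny for a cut of large spacing. Khanna, Padaki and Waingarten \cite{KPW} proved that it is NP-hard to find a balanced halfspace that separates few pairs from a given list, even if some balanced halfspace separates none. Our problem has no balance constraint, and the pairs to be kept together are dictated by the norm.

Our algorithm rests on a covering theorem for segments that no hyperplane can separate. The prototype is the theorem of Goodman and Goodman \cite{GG}, which covers a non-separable family of disks by one disk. The exponent $3/2$ is known from a problem on connected curves: the shortest curve whose convex hull contains the unit ball of $\R^D$ has length $\Theta(D^{3/2})$. The upper bound is the cross-polytope example of \cite{AHKS}, and our reduction uses the same polytope. The lower bound is a chaining argument of Nazarov \cite[Appendix]{GW}.

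Our sets can have many components, and the norm need not be Euclidean. We handle this by a change of coordinates and by the classical observation that farthest points expose small caps. We then apply Maurey's sampling method \cite{Pisier} at several scales, as is standard for the entropy of convex hulls \cite{CKP}. The passage from one cut to $k$ leaves adapts the exchange argument of \cite{Laber}.

\section{Hardness of the spacing cost function with oblique cuts}
\label{sec:hard}

\subsection{Background}

We reduce from 3-SAT. Let $\varphi$ be a formula with $\nu$ variables and $\mu$ clauses, each with exactly three literals, and let $s=\nu+\mu$.

\begin{fact}[\cite{IPZ}]\label{fact:eth}
Under ETH, 3-SAT cannot be solved in time $2^{o(s)}$.
\end{fact}

Set $D=\lceil8\ln(s+2)\rceil$. We assume that $s$ is large enough that $16\le D\le 7\log s\le s$.

\begin{fact}\label{fact:code}
In time polynomial in $s$ one can find words $a,b,c_1,\ldots,c_\nu\in\{0,1\}^D$ whose pairwise Hamming distances exceed $D/4$.
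\end{fact}
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $D/4$ has at most $e^{-D/8}2^D$ points. A greedy scan of the cube thus finds at least $e^{D/8}\ge\nu+2$ words, and $2^D$ is polynomial in $s$.
\end{proof}

The norm enters the reduction only through an injective linear map $J$ on $\R^D$. For $p\le2$, let $J$ be the identity. For $p>2$, let $Jy=(\sigma\cdot y)_{\sigma\in\{-1,1\}^D}$. The images $Je_i$ of the standard basis vectors all have the same $\ell_p$ norm, which we call $\kappa$. Note that $\kappa\ge1$.

\begin{fact}\label{fact:J}
If at least $D/8$ coordinates of $y$ have absolute value $1$, then $\|Jy\|_p\ge\kappa D^{2-\beta}/8$.
\end{fact}
\begin{proof}
For $p\le 2$ we have $\kappa=1$ and $\|Jy\|_p=\|y\|_p$. For $2<p<\infty$ we have $\|Jy\|_p=\kappa(\E_\sigma|\sigma\cdot y|^p)^{1/p}\ge\kappa\|y\|_2$. For $p=\infty$ we have $\kappa=1$ and $\|Jy\|_\infty=\|y\|_1$. In each case the norm is at least $\kappa(D/8)^{2-\beta}$, and $2-\beta\le1$.
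\end{proof}

\subsection{Encoding a formula by segments}

We write the points of $\R^D\times\R\times\R^\nu$ as $(y,z,w)$. The coordinates $z$ and $w$ encode the formula and will later be shrunk to negligible size. The few coordinates in $y$ keep the parts of the construction far apart.

For a clause $C$, let $v_C\in\R^\nu$ be the sum of three vectors, one for each literal: $e_j$ if the literal is variable $j$, and $-e_j$ if it is its negation. A \emph{star} is the union of the segments that join a center to a list of tips. We define $\nu+2$ \emph{pieces}.
\begin{itemize}
\item The star $A$ has center $(a,1,0)$. Its tips are $(a\pm2De_i,1,0)$ for $i\in[D]$, $(a,9,2e_j)$ for $j\in[\nu]$, and $(a,5,v_C)$ for every clause $C$.
\item The star $B$ has center $(b,-1,0)$. Its tips are $(b\pm2De_i,-1,0)$ for $i\in[D]$ and $(b,-9,2e_j)$ for $j\in[\nu]$.
\item For $j\in[\nu]$, the segment $I_j$ joins $(c_j,-3,e_j)$ to $(c_j,3,e_j)$.
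\end{itemize}
The $4D$ segments along which $y$ varies are \emph{long}, and the others are \emph{short}. Because of the long segments,
\begin{equation}\label{eq:hull}
\begin{aligned}
(y,1,0)&\in\conv A&&\text{whenever }\|y-a\|_1\le2D,\\
(y,-1,0)&\in\conv B&&\text{whenever }\|y-b\|_1\le2D.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sat}
The formula $\varphi$ is satisfiable if and only if some cut splits the union of the pieces without splitting any piece.
\end{lemma}
\begin{proof}
Given a satisfying assignment, put $\alpha_j=4$ if variable $j$ is true and $\alpha_j=-4$ otherwise. Let $f(y,z,w)=z+\alpha\cdot w$. Every clause has $\alpha\cdot v_C\ge-4$. By checking the centers and the tips, we see that $f\ge1$ on $A$ and $f\le-1$ on $B$. On $I_j$ the function $f$ has the sign of $\alpha_j$. Thus $f$ is a cut of the required kind.

Conversely, let $f$ be such a cut. The point $(c_j,5,e_j)$ is the midpoint of $(2c_j-a,1,0)$ and $(a,9,2e_j)$, so it lies in $\conv A$ by (\ref{eq:hull}). In the same way, $(c_j,-5,e_j)\in\conv B$. Hence every $I_j$ lies in $\conv(A\cup B)$. Both sides of a cut are convex, so $A$ and $B$ must be on opposite sides.

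The pieces are compact. After subtracting a small constant from $f$ and possibly changing its sign, we may assume that $f$ has no zero on any piece, is positive on $A$ and is negative on $B$. Write $f(y,z,w)=\theta(y)+\gamma z+\alpha\cdot w$ with $\theta$ affine. By (\ref{eq:hull}),
\[
\theta(y)+\gamma>0>\theta(y)-\gamma\qquad\text{for all }y\in\{0,1\}^D.
\]
So $\gamma>0$. We scale $f$ to get $\gamma=1$, and then $|\theta(y)|<1$ on $\{0,1\}^D$.

Since $f$ has no zero on $I_j$, we have $|\theta(c_j)+\alpha_j|>3$, and hence $|\alpha_j|>2$. Make variable $j$ true exactly when $\alpha_j>0$. If a clause $C$ were false, we would have $\alpha\cdot v_C<-6$ and $f(a,5,v_C)<1+5-6=0$. This is impossible because $f$ is positive on $A$.
\end{proof}

\subsection{Hardness of approximation}

We now replace the segments by points.

\begin{lemma}\label{lem:gap}
Let $k\ge2$ and $r=n-k\ge8s$. In time polynomial in $n$ one can build a set $\X$ of $n$ points, in dimension $s^{O(1)}$, with the following property. From any tree with $k$ leaves whose spacing exceeds $OPT\cdot256D^\beta/r$, one can decide in polynomial time whether $\varphi$ is satisfiable.
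\end{lemma}
\begin{proof}
Apply to the pieces the injective linear map
\[
(y,z,w)\mapsto\Big(Jy,\ \frac{z}{10r},\ \frac{w}{10r}\Big).
\]
Lemma \ref{lem:sat} remains true for the images. A long segment now has length $2D\kappa$. A short segment had $\ell_1$ length at most $10$, so it now has $\ell_p$ length at most $1/r$.

The $y$-part of a point of a piece differs from the word of that piece in at most one coordinate. For points of distinct pieces, the difference of the $y$-parts therefore has at least $D/4-2\ge D/8$ coordinates equal to $\pm1$. By Fact \ref{fact:J}, distinct pieces are at distance at least
\[
\Delta=\kappa D^{2-\beta}/8.
\]

Take the endpoints of all segments, together with the points that divide each long segment into $\lfloor r/(8D)\rfloor\ge r/(16D)$ equal parts. These are at most $2+r/2+4s\le r+2$ points. Add further rational points of the segments until there are exactly $r+2$, and call the resulting set the \emph{core}. Consecutive core points on a segment are at distance at most
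\[
\delta=32\kappa D^2/r.
\]
Complete $\X$ with $k-2$ more points. The first coordinate of each of them exceeds that of all previous points by at least $\Delta$.

Suppose that $\varphi$ is satisfiable. We can isolate the last $k-2$ points by axis-aligned cuts and then use the cut of Lemma \ref{lem:sat}. Thus $OPT\ge\Delta$. Since $\delta/\Delta=256D^\beta/r$, the given tree has spacing larger than $\delta$. It therefore separates no two consecutive core points of a segment.

Suppose that $\varphi$ is unsatisfiable. In every tree with $k$ non-empty leaves, at least two leaves meet the core. The cut at the lowest node reached by the whole core splits the core, so by Lemma \ref{lem:sat} it splits a piece. It then separates the endpoints of a segment, and hence two consecutive core points on that segment.

We can thus decide satisfiability by checking whether the given tree separates such a pair.
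\end{proof}

\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ for which the following statements about the oblique maximum-spacing problem hold, for every $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] For every fixed $k\ge2$, it is NP-hard to achieve ratio $c(n-k)/(\log n)^\beta$.
\item[(ii)] Let $k=k(n)\ge2$ be computable in time polynomial in $n$, with $n-k(n)=\omega(\log n)$. Under ETH, no polynomial time algorithm has ratio $c(n-k)/(\log\log n)^\beta$, even in dimension $(\log n)^{O(1)}$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $c=10^{-5}$, so that $256\cdot14^\beta c<1$. For (i), apply Lemma \ref{lem:gap} with $n=8s+k$ and use $D\le7\log n$.

For (ii), let $n$ be the least integer with $n\ge2^{\lceil\sqrt s\rceil}$ and $n-k(n)\ge8s$. For every fixed $\epsilon>0$, the integer $\lceil2^{\epsilon s}\rceil$ meets both conditions once $s$ is large. Hence $n=2^{o(s)}$, and a linear search finds it in time $2^{o(s)}$. Moreover $s\le(\log n)^2$, so the dimension is polylogarithmic and $D\le14\log\log n$. By Lemma \ref{lem:gap}, an algorithm with the stated ratio would decide $\varphi$ in time $n^{O(1)}=2^{o(s)}$. This contradicts Fact \ref{fact:eth}.
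\end{proof}

\section{A polynomial time algorithm with the optimal ratio}
\label{sec:alg}

The reduction placed $2^{\Omega(D)}$ pieces at mutual distance $\Delta$ using segments of total length $O(\Delta D^\beta)$. We show that this trade-off is the best possible. If there are many more well-separated points than the short pairs can account for, then we can find a cut that separates no short pair. If there are few, we can use exhaustive search.

\subsection{Background}

In this section $\|\cdot\|$ is any norm on $\R^d$. Let $\tau\in[1,2]$ and $T\ge1$ be such that
\begin{equation}\label{eq:type}
\E\Big\|\sum_l\sigma_lx_l\Big\|\le T\Big(\sum_l\|x_l\|^\tau\Big)^{1/\tau}
\end{equation}
for all vectors $x_l$, where the $\sigma_l$ are independent uniform signs. We put $\beta=2-1/\tau$.

Every norm satisfies (\ref{eq:type}) with $\tau=T=1$, and we use these values for $\ell_\infty$. For $p<\infty$, the $\ell_p$ norm satisfies it with $\tau=\min\{p,2\}$ and with $T$ depending only on $p$ \cite[Chapter 9]{LT}. So $\beta$ agrees with (\ref{eq:beta}).

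We need two standard forms of Maurey's argument.

\begin{fact}\label{fact:maurey}
\begin{enumerate}
\item[(i)] Let $W$ be a finite set of vectors of Euclidean norm at most $R$. Every point of $\conv W$ is within Euclidean distance $R/\sqrt m$ of an average of $m$ elements of $W$, repetitions allowed.
\item[(ii)] If $\xi_1,\ldots,\xi_m$ are independent copies of a finitely supported random vector $\xi$ in $\R^d$, then
\[
\E\Big\|\E\xi-\frac1m\sum_l\xi_l\Big\|\le2Tm^{1/\tau-1}(\E\|\xi\|^\tau)^{1/\tau}.
\]
\end{enumerate}
\end{fact}
\begin{proof}
For (i), sample $m$ elements independently according to the convex combination. The expected squared error is at most $R^2/m$. For (ii), symmetrization bounds the left side by $(2/m)\E\|\sum_l\sigma_l\xi_l\|$. Now apply (\ref{eq:type}) and Jensen's inequality.
\end{proof}

We also use that rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. In particular, this applies to the Euclidean projection of a point onto the convex hull of given points.

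\subsection{A clean cut or a small cover}

Fix a finite set $P\subset\mathbb{Q}^d$ with at least two points, a point $x_0\in P$, and a set $F$ of $h$ pairs of points of $P$, which we call \emph{edges}. Adapting a term of \cite{LM}, we call a cut \emph{clean} if it splits $P$ and splits no edge.

To \emph{test} an affine function $f$ means to sort $P$ by $f$ and check whether some threshold gives a clean cut. If the test fails, then the intervals spanned by $f(x)$ and $f(x')$, for $xx'\in F$, cover the interior of $[\min_Pf,\max_Pf]$.

A rational affine map $L:\R^d\to\R^h$ is \emph{admissible} if $Lx_0=0$ and
\begin{equation}\label{eq:adm}
\sum_{xx'\in F}\big(u\cdot(Lx-Lx')\big)^2\le\|u\|_2^2\qquad\text{for all }u\in\R^h.
\end{equation}
If $L$ is admissible and $\Pi$ is a rational orthogonal projection, then $\Pi L$ is admissible. All distances in $\R^h$ are Euclidean.

\begin{lemma}\label{lem:caps}
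Let $L$ be admissible and let $Y=L(P)$. Let $R>0$ and $0<\epsilon\le1$ be rational, with $\|y\|_2\le R$ for all $y\in Y$. In polynomial time one can find either a clean cut or a set $V\subseteq Y$ such that
\[
0\in V,\qquad |V|\le1+\frac{10^4h}{\epsilon^6R^2},
\]
and every point of $Y$ is within distance $\epsilon R$ of $\conv V$.
\end{lemma}
\begin{proof}
Start with $V=\{0\}$. While some $y\in Y$ is farther than $\epsilon R$ from $\conv V$, proceed as follows. Let $y'$ be the point of $\conv V$ nearest to $y$, and let $u=(y-y')/\|y-y'\|_2$. Pick a rational point $o=-\lambda u$ with $R/\epsilon\le\lambda\le2R/\epsilon$, by scaling $y'-y$ by a power of two. Let $v$ be a point of $Y$ farthest from $o$. Test the function $x\mapsto(v-o)\cdot Lx$. If the test succeeds, return the clean cut. Otherwise add $v$ to $V$.

From $\|v-o\|_2^2\ge\|y-o\|_2^2$ we get
\[
u\cdot v\ge u\cdot y-R^2/(2\lambda)\ge u\cdot y-\epsilon R/2.
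\]
On the other hand, every earlier $v'\in V$ has $u\cdot v'\le u\cdot y'<u\cdot y-\epsilon R$. So the points of $V$ are at pairwise distances larger than $\epsilon R/2$. In particular, there are at most $|P|$ iterations. It remains to bound $|V|$ when all tests fail.

For an added point $v$, let $\rho=\|v-o\|_2$ and $g=(v-o)/\rho$. We have $0<\rho\le3R/\epsilon$. Every $z\in\conv Y$ has $\|z-o\|_2\le\rho$, and hence
\[
\|z-v\|_2^2\le2\rho^2-2\rho\,g\cdot(z-o)=2\rho\,g\cdot(v-z).
\]
Put $\eta=\epsilon^3R/100$, so that $2\rho\eta<(\epsilon R/4)^2$. The cap
\[
K_v=\{z\in\conv Y:\ g\cdot(v-z)\le\eta\}
\]
then lies within distance $\epsilon R/4$ of $v$. Consequently the caps are pairwise disjoint and none of them contains $0$.

For an edge $e=xx'$, let $\theta_{e,v}$ be the measure of the set of $t\in[0,1]$ with $(1-t)Lx+tLx'\in K_v$. On $Y$, the function $g\cdot(v-z)$ has minimum $0$ and takes a value larger than $\eta$. Since the test failed, the images of the edges under this function cover $(0,\eta)$. By the Cauchy--Schwarz inequality and (\ref{eq:adm}),
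\[
\eta\le\sum_{e=xx'}\theta_{e,v}\,|g\cdot(Lx-Lx')|\le\Big(\sum_e\theta_{e,v}^2\Big)^{1/2}\le\Big(\sum_e\theta_{e,v}\Big)^{1/2}.
\]
As the caps are disjoint, $\sum_v\theta_{e,v}\le1$ for every edge. Squaring and summing over the added points gives $(|V|-1)\eta^2\le h$.
\end{proof}

We now describe a procedure ${\tt CleanCut}(P,F,q)$, where $q\ge0$ is an integer. It stops as soon as it finds a clean cut, and we say that it \emph{fails} if it finds none. Let $S$ be the $d\times h$ matrix with one column $s_e=x-x'$ for each edge $e=xx'$.

\medskip\noindent
\emph{Step 1.} Suppose that $x-x_0$ is outside the range of $S$ for some $x\in P$. Let $u$ be its component orthogonal to that range. The function $x'\mapsto u\cdot x'$ is constant on each edge but not on $P$, so it gives a clean cut. This step covers the case $h=0$.

\medskip\noindent
\emph{Step 2.} Otherwise put $Lx=S^+(x-x_0)$, where $S^+$ is the pseudoinverse. The vectors $S^+s_e$ are the columns of the orthogonal projection $S^+S$, so $L$ is admissible. For each $x\in P$ with $Lx\ne0$, test the function $x'\mapsto Lx\cdot Lx'$. If this test fails and $u=Lx/\|Lx\|_2$, then $\|Lx\|_2\le\sum_e|u\cdot S^+s_e|\le\sqrt h$. So if all these tests fail, we have
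\begin{equation}\label{eq:lift}
x-x_0=SLx\quad\text{and}\quad\|Lx\|_2\le\sqrt h\qquad\text{for all }x\in P.
\end{equation}

\medskip\noindent
\emph{Step 3.} Put $R_j=\lceil\sqrt h\rceil/2^j$. We build subspaces $E_j$ of $\R^h$, starting with $E_0=\{0\}$. With $\Pi_j$ the orthogonal projection onto $E_j^\perp$, we maintain $\|\Pi_jLx\|_2\le R_j$ for all $x\in P$. For $j=0,\ldots,q$, apply Lemma \ref{lem:caps} to $\Pi_jL$ with $R=R_j$ and $\epsilon=2^{-i}$, for each $i=1,\ldots,j+1$. If no clean cut is found, we obtain sets $V_{j,i}$ with
\begin{equation}\label{eq:size}
|V_{j,i}|\le1+10^4\cdot4^j\cdot64^i.
\end{equation}
We then set $E_{j+1}=E_j+\operatorname{span}V_{j,1}$. Every $Lx$ is within $R_j/2$ of this subspace, so the invariant is preserved.

\medskip
Each $E_j$ is spanned by points of $L(P)$, so all the projections have polynomial bit size. Thus {\tt CleanCut} runs in time polynomial in $q$ and in the size of $P$. Note that it never looks at the norm $\|\cdot\|$. In the next two lemmas, all implicit constants are absolute.

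\begin{lemma}\label{lem:chain}
Suppose that ${\tt CleanCut}(P,F,q)$ fails. Let $1\le j\le q$ and $m=4^j$. Then $\dim E_j=O(m)$, and there is a set $Z\subset\R^h$ of size $2^{O(m)}$ such that every point of $L(P)$ is within distance $12\sqrt h/m$ of $Z+E_j$.
\end{lemma}
\begin{proof}
The bound on the dimension follows by summing (\ref{eq:size}), with $i=1$, over the earlier values of $j$.

Write $R=R_j$, $V_0=\{0\}$ and $V_i=V_{j,i}$ for $1\le i\le j$. From each point of $V_i$ subtract its nearest point in $\conv V_{i-1}$, and let $W_i$ be the set of these differences. They have norm at most $2^{1-i}R$, and
\[
\conv V_i\subseteq\conv V_{i-1}+\conv W_i.
\]
Hence, for $x\in P$, the point $\Pi_jLx$ is within $2^{-j}R=R/\sqrt m$ of a sum $w_1+\cdots+w_j$ with $w_i\in\conv W_i$.

By Fact \ref{fact:maurey}(i), we can replace $w_i$ by an average of $m_i=m/2^i$ elements of $W_i$, with error at most $2^{1-i/2}R/\sqrt m$. Let $Z$ be the set of all sums of such averages, one for each $i$. The total error is at most
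\[
\Big(1+\sum_{i\ge1}2^{1-i/2}\Big)\frac R{\sqrt m}\le\frac{6R}{\sqrt m}\le\frac{12\sqrt h}{m}.
\]
Finally, (\ref{eq:size}) gives
\[
|Z|\le\prod_{i=1}^j\binom{|W_i|+m_i}{m_i}\le\prod_{i\ge1}\big(10^5\cdot128^i\big)^{m/2^i}=2^{O(m)}.\qedhere
\]
\end{proof}

We now return to the norm of the problem.

\begin{lemma}\label{lem:cover}
There is an absolute integer constant $C\ge1$ with the following property. Suppose that $\|s_e\|\le\delta$ for all $e\in F$ and that ${\tt CleanCut}(P,F,q)$ fails. Then $P$ is covered by at most $2^{C(4^q-1)}$ balls of the norm $\|\cdot\|$, each of radius $200\,Th\delta/4^{\beta q}$.
\end{lemma}
\begin{proof}
Let $\rho_j=200\,Th\delta/4^{\beta j}$. By (\ref{eq:lift}), $\|x-x_0\|\le\delta\|Lx\|_1\le h\delta$ for every $x\in P$. So one ball of radius $\rho_0$ covers $P$.

Fix $1\le j\le q$ and put $m=4^j$. Let $Q\subseteq P$ lie in a ball of radius $\rho_{j-1}\le8\rho_j$ and have pairwise distances larger than $\rho_j$. We claim that $|Q|\le2^{O(m)}$.

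By Lemma \ref{lem:chain} and (\ref{eq:lift}), each $x\in Q$ satisfies
\[
x\in x_0+Sz_x+Sa_x+SE_j\qquad\text{with }z_x\in Z\text{ and }\|a_x\|_2\le12\sqrt h/m.
\]
For a uniformly random edge $e$, consider the vector $\xi=h\,a_x(e)\,s_e$, where $a_x(e)$ is coordinate $e$ of $a_x$. Its mean is $Sa_x$. Since $\tau\le2$,
\[
(\E\|\xi\|^\tau)^{1/\tau}\le h\delta\,\big(\E\,a_x(e)^2\big)^{1/2}\le12h\delta/m.
\]
Draw edges $e_1,\ldots,e_m$ independently and uniformly, using the same sample for all $x\in Q$. Let $H$ be the span of $s_{e_1},\ldots,s_{e_m}$. By Fact \ref{fact:maurey}(ii), the expected distance from $Sa_x$ to $H$ is at most $24\,Th\delta/m^\beta<\rho_j/8$. By Markov's inequality, there is a sample for which this distance is at most $\rho_j/4$ for at least half of the points of $Q$.

Among these points, at least $|Q|/(2|Z|)$ share the same $z_x$. They lie within $\rho_j/4$ of a single translate of the subspace $U=SE_j+H$, which has dimension $O(m)$. Move each of them by at most $\rho_j/4$ into that translate. The new points have pairwise distances larger than $\rho_j/2$ and at most $17\rho_j$. The balls of radius $\rho_j/4$ around them are disjoint and fit in a ball of radius $69\rho_j/4$. Comparing volumes inside the translate, we get
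\[
|Q|\le2|Z|\cdot69^{\dim U}=2^{O(m)},
\]
as claimed.

By taking $Q$ maximal, we see that the part of $P$ in any ball of radius $\rho_{j-1}$ is covered by $2^{O(4^j)}$ balls of radius $\rho_j$. The lemma follows by multiplying these bounds, since $\sum_{j=1}^q4^j=\frac43(4^q-1)$.
\end{proof}

\subsection{The algorithm}

The algorithm accesses the norm only through symmetric rational weights with
\[
\|x-y\|\le\wt(x,y)\le2\|x-y\|.
\]
For every fixed $\ell_p$ norm, such weights can be computed in polynomial time. The \emph{score} of a cut that splits a set $P$ is the least weight of a pair of points of $P$ that it separates.

Algorithm \ref{alg} follows the greedy scheme of {\tt MaxSpacing}, but chooses among a short list of candidate cuts. Its parameter $M$ controls the amount of exhaustive search.

\begin{algorithm}[H]
\caption{{\tt ObliqueSpacing}($\X$: set of points; $k$, $M$: integers)}
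\label{alg}
\small
Let $q\ge0$ be the largest integer with $2^{C(4^q-1)}\le M$, where $C$ is given by Lemma \ref{lem:cover}. Begin with a single leaf that holds $\X$, and repeat the following $k-1$ times.
\begin{enumerate}
\item For each leaf whose point set $P$ has at least two elements, compute a minimum spanning tree $G$ of $P$ with respect to $\wt$, and collect candidates of two kinds.
\begin{itemize}
\item[(a)] For each prefix $F$ of the list of edges of $G$ in increasing order of weight, including the empty prefix, keep the cut found by ${\tt CleanCut}(P,F,q)$, if any.
\item[(b)] Delete the $\min\{M,|P|\}-1$ heaviest edges of $G$. For each division of the resulting components into two non-empty classes, use linear programming to look for a cut that induces it. Keep the cuts found.
\end{itemize}
\item Among the candidates of all leaves, take one of maximum score and apply it to its leaf.
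\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:alg}
For $2\le M\le n$, the running time of {\tt ObliqueSpacing} is $2^M$ times a polynomial in the input size, and its ratio is
\[
O\Big(1+\frac{T(n-k)}{(\log M)^\beta}\Big).
\]
\end{thm}
\begin{proof}
Step 1(b) solves at most $2^M$ linear programs per leaf, and everything else takes polynomial time. For the ratio, put
\[
\delta=OPT\cdot\min\Big\{\frac12,\ \frac{4^{\beta q}}{1000\,T(n-k)}\Big\}.
\]
We show that every iteration has a candidate of score at least $\delta$.

The current tree has fewer than $k$ leaves, so the point set $P$ of some leaf meets two leaves of an optimal tree. Let $f^*$ be the cut at the lowest node of the optimal tree that is reached by all of $P$. It splits $P$, and the pairs of $P$ that it separates are at distance at least $OPT$.

Let $F$ consist of the edges of $G$ of weight at most $\delta$. Since $\delta<OPT$, each of them lies inside a leaf of the optimal tree. Thus $F$ is a forest on $\X$ with at least $k$ components, and $|F|\le n-k$. We consider two cases.

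\medskip
Case 1) ${\tt CleanCut}(P,F,q)$ finds a cut. Every pair of $P$ of weight at most $\delta$ is joined by a path in $F$, because $G$ is a minimum spanning tree. The cut separates no such pair, so its score exceeds $\delta$.

\medskip
Case 2) ${\tt CleanCut}(P,F,q)$ fails. By Lemma \ref{lem:cover}, $P$ is covered by at most $M$ balls of radius $OPT/5$. Two points in the same ball have weight at most $4\,OPT/5$. So the pairs of weight less than $OPT$ form a graph on $P$ with at most $M$ components, and $G$ has at most $M-1$ edges of weight at least $OPT$.

All the edges that survive in Step 1(b) are therefore shorter than $OPT$, and $f^*$ splits none of them. Hence the division of $P$ induced by $f^*$ is one of those examined. It yields a candidate of score at least $OPT$.

\medskip
Any two points in different final leaves were separated by a chosen cut, so their distance is at least $\delta/2$. The maximality of $q$ gives $4^{q+1}>(\log M)/C$, and the bound on the ratio follows.
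\end{proof}

Together, Theorems \ref{thm:hard} and \ref{thm:alg} determine two thresholds.

\begin{cor}\label{cor:tight}
Fix $p\in[1,\infty]$ and assume ETH.
\begin{enumerate}
\item[(i)] For $k=k(n)$ as in Theorem \ref{thm:hard}(ii), the best ratio achievable in polynomial time is $\Theta\big((n-k)/(\log\log n)^\beta\big)$.
\item[(ii)] For fixed $k\ge2$, some ratio of order $n/(\log n)^\beta$ is NP-hard to achieve, but no ratio $\rho(n)=\omega\big(n/(\log n)^\beta\big)$ is NP-hard under deterministic polynomial time reductions.
\end{enumerate}
\end{cor}
\begin{proof}
The hardness claims are given by Theorem \ref{thm:hard}. For the upper bound in (i), take $M=\lceil\log n\rceil$ in Theorem \ref{thm:alg}.

For (ii), suppose that a reduction from 3-SAT shows ratio $\rho$ to be NP-hard, using instances with at most $s^t$ points for a constant $t\ge1$. With $M=\lceil n^{1/(2t)}\rceil$, Theorem \ref{thm:alg} gives ratio $O(n/(\log n)^\beta)$. This is below $\rho(n)/2$ for all $n$ above a constant, and the remaining instances can be handled by exhaustive search. We would then solve 3-SAT in time $2^{O(\sqrt s)}$, contrary to Fact \ref{fact:eth}.
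\end{proof}

Finally, we show that the restriction on $k$ in Theorem \ref{thm:hard}(ii) is needed. The next result uses the exact order of the pairwise distances, which is computable in polynomial time when $p$ is an integer or $\infty$.

\begin{prop}
Given the order of the pairwise distances, an optimal tree can be found in time $2^{n-k}$ times a polynomial in the input size.
\end{prop}
\begin{proof}
Run Algorithm \ref{alg} with the true distances as weights, of which only the order matters, and with the following candidates. For every prefix $F$ with at most $n-k$ edges, try every assignment of a side to each edge of $F$ and every ordered pair $x,y\in P$. Use linear programming to look for a cut that puts both ends of each edge on its assigned side, $x$ on the first side and $y$ on the second.

Take $P$ and $f^*$ as in the proof of Theorem \ref{thm:alg}, and let $F$ consist of the edges of $G$ shorter than $OPT$. As before, $|F|\le n-k$. The cut $f^*$ shows that one of the programs for $F$ is feasible, and any solution has score at least $OPT$. Thus every chosen cut has score at least $OPT$.
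\end{proof}

\section{Conclusions}

The greedy rule for the spacing is optimal for every family of cuts, but with oblique cuts it cannot be carried out efficiently, even approximately. Under ETH, and as long as $n-k=\omega(\log n)$, the best polynomial time ratio is $\Theta((n-k)/(\log\log n)^\beta)$. The exponent is $3/2$ for the Euclidean distance and $1$ for the $\ell_1$ and $\ell_\infty$ distances.

Our hard instances have polylogarithmic dimension, whereas in constant dimension all oblique cuts can be listed in polynomial time. We leave open how the best ratio depends on the dimension between these two ranges.

\end{document}
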